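# Product Blocks and Cancellation in Quasi-optimal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-optimal network of Daws and Webster approximates an analytic function of $d$ variables by a sum of $M$ blocks, each a product of real affine factors. We ask how many blocks are needed for the same accuracy when the cancellation among them is limited. For $d\ge2$, we show that $O((\log M)^d)$ blocks with $O(M)$ factors suffice, while the sum of the norms of the blocks stays bounded. With only two blocks, the least possible worst-case value of this sum is $n^{((d-1)/2+o(1))n}$, where $n$ is the degree of the quasi-optimal polynomial. We also prove a trade-off between these two regimes. For blocks whose zeros in the domain are axis-parallel, it is sharp once a fixed proportion of extra digits is allowed.

**Keywords:** Quasi-optimal approximation, product networks, numerical cancellation, depth-three circuits

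## 1. Introduction

We study the architecture with which Daws and Webster (2019a) reproduce quasi-optimal polynomial approximations. They factor each orthogonal polynomial over its roots. The first layer forms the factors, one subnetwork per polynomial multiplies them, and the output node adds the results. We ask how many of these product blocks are needed if the first layer is chosen freely, and what it costs to use fewer.

Fix $d\ge2$ and let $\|\cdot\|$ be the maximum norm on $I=[-1,1]^d$. For vectors, $|\cdot|$ is the $\ell^1$ norm. Let $\Psi_\nu$ be the tensor product Legendre polynomials, normalized by $\|\Psi_\nu\|=1$. The target class is
$$\mathcal U=\Big\{\sum_{\nu\in\mathbb N_0^d}c_\nu\Psi_\nu:\ |c_\nu|\le e^{-b(\nu)}\Big\}.$$

**Assumption 1.** We have $b(\nu)=\beta(\nu)+o(|\nu|)$, where $\beta:[0,\infty)^d\to[0,\infty)$ is continuous, homogeneous of degree one, nondecreasing in each variable, and positive away from $0$.

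The usual bounds for functions analytic in a polyellipse satisfy this with a linear $\beta$. Let $\mathcal P=\{\beta\le1\}$, with volume $|\mathcal P|$, and put
$$J=(M/|\mathcal P|)^{1/d},\qquad \varepsilon=e^{-J},\qquad n=J\max_{x\in\mathcal P}|x|.$$
The quasi-optimal approximation keeps the $M$ terms with the largest bounds. Its worst-case error is $e^{-(1+o(1))J}$ and its total degree is $(1+o(1))n$. We take $\varepsilon$ as the tolerance throughout.

A *block* is a function $P(y)=c\prod_j(w_j\cdot y-r_j)$ with real parameters. A *network* is a sum $F=P_1+\dots+P_K$ of blocks. We write $N$ for its total number of factors, which is the width of the first layer, and define its *cancellation* as
$$\kappa=\|P_1\|+\dots+\|P_K\|.$$
A network is *aligned* if every factor that vanishes somewhere in the interior of $I$ depends on only one coordinate. The network of Daws and Webster is aligned.

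We treat products as exact, since ReLU subnetworks emulate them to any accuracy (Schwab and Zech, 2019). If each block is evaluated to within $\delta\|P_k\|$, the output is accurate to within $\delta\kappa$. Thus $\log\kappa$ measures the extra digits that the blocks must supply.

In one variable the question is easy. For $q>\deg p$, the identity $p=(p+2\|p\|T_q)-2\|p\|T_q$, with $T_q$ the Chebyshev polynomial, gives two blocks and $\kappa\le5\|p\|$. For $d\ge2$ there is a trade-off. The following networks all have error at most $\varepsilon$.

| Network | Blocks $K$ | Factors $N$ | $\log\kappa$ |
|---|---|---|---|
| Daws and Webster | $\sim M$ | $\asymp M^{1+1/d}$ | $O(1)$ |
| Theorem 7 | $O((\log M)^d)$ | $O(M)$ | $O(1)$ |
| Theorem 7 | $O((\log M)^{d-1})$ | $O(M)$ | $\le\gamma\log(1/\varepsilon)$ |
| Theorem 5 | $2$ | $O(M)$ | $\le(\frac{d-1}2+\gamma)\,n\log n$ |

Here $\gamma>0$ is arbitrary and the constants may depend on it. The order $M$ for the number of factors is optimal among all networks. The constant $\frac{d-1}2$ is optimal among all two-block networks. The order $(\log M)^{d-1}$ is optimal among aligned networks.

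### 1.1 Context and Related Works

Quasi-optimal polynomial approximation was analyzed by Tran, Webster and Zhang (2017). Other work on ReLU approximation of analytic functions concerns weights, depth and width. Opschoor, Schwab and Zech (2022) need $O(M^{1+1/d})$ weights, and Lai, Sun and Wang (2026) treat adjustable depth and width. We make no claim about those measures. Daws and Webster (2019b) use the root factorization as an initialization and then train all the parameters, which is a reason to ask what a free first layer can do.

Sums of products of affine forms are known as ridge polynomial networks, which are dense (Shin and Ghosh, 1995), and as depth-three circuits. The closest earlier result is due to Kumar (2020). Over $\mathbb C$, every homogeneous polynomial is a limit of sums of two such products, and the number of factors needed is at most its degree times its Waring rank. Dutta et al. (2022) prove a converse, and Spiizer (2026) gives a real variant in degree two. In these constructions $\kappa$ tends to infinity. Bini, Lotti and Romani (1980) studied the corresponding loss of precision for bilinear algorithms.

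The idea of subtracting two nearly equal products is Kumar's. Our contribution is to determine its cost over the reals and to show how few additional blocks remove that cost. We also use divided differences in the weights to generate monomials, as in Mhaskar (1996), a splitting of polynomials in the manner of Paterson and Stockmeyer (1973), and the counting method of Warren (1968).

### 1.2 Outline of Paper

Section 2 collects estimates for polynomials. Section 3 constructs the networks and proves the lower bounds, first for two blocks and then for several. One interpolation estimate is proved in Appendix A. Unless stated otherwise, constants may depend on $d$, $b$ and fixed auxiliary parameters, but not on $M$ or $u$.

## 2. Quasi-optimal polynomial approximations

The sets $\Lambda(t)=\{\nu\in\mathbb N_0^d:\beta(\nu)\le t\}$ are *lower*, meaning that they contain $\mu$ whenever they contain some $\nu\ge\mu$. By homogeneity, $\mathcal P$ is Jordan measurable and $\beta(\nu)\asymp|\nu|$. Hence
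$$\#\Lambda(t)\sim|\mathcal P|t^d,\qquad \sum_{\nu\notin\Lambda(t)}e^{-b(\nu)}=e^{-(1+o(1))t}.\tag{1}$$

### 2.1 Coefficient bounds

For a power series $f=\sum f_\alpha y^\alpha$ and a tensor product Chebyshev series $f=\sum \hat f_\nu T_\nu$, respectively, define
$$[f]_\rho=\sum|f_\alpha|\rho^\alpha,\qquad \langle f\rangle_\sigma=\sum|\hat f_\nu|e^{\sigma|\nu|}.$$
Here $\rho\in[1,\infty)^d$ and $\sigma\ge0$. A scalar $\rho$ stands for $(\rho,\dots,\rho)$. Both norms are submultiplicative and dominate $\|f\|$. For $\sigma\le\log2$,
$$\langle f\rangle_\sigma\le[f]_2,\qquad [p]_2\le5^{\deg p}\langle p\rangle_0,\qquad \langle\Psi_\nu\rangle_\sigma\le e^{\sigma|\nu|}.\tag{2}$$
These follow from $\langle y_i\rangle_\sigma\le2$, the Chebyshev recurrence, and the fact that $\Psi_\nu$ is a convex combination of the $T_\mu$ with $\mu\le\nu$.

Legendre coefficients satisfy $|c_\nu(p)|\le\|p\|\prod_i(2\nu_i+1)$. So for fixed $0<t<t'$ and large $M$,
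$$p\text{ has all its exponents in }\Lambda(tJ)\ \text{ and }\ \|p\|\le e^{-t'J}\quad\Longrightarrow\quad 2p\in\mathcal U.\tag{3}$$

Finally, take $g\ge2$ equispaced nodes spanning an interval of length $\lambda$ in $[-2,2]$. Their fundamental Lagrange polynomials $L_0,\dots,L_{g-1}$ satisfy
$$\max_{[-2,2]}|L_j|\le\frac{(4(g-1)/\lambda)^{g-1}}{j!\,(g-1-j)!}\le(8e/\lambda)^{g}.\tag{4}$$

### 2.2 Useful Estimates

Our first-layer weights will be the multi-indices themselves, centered and scaled. Let $D\ge1$ and let $\Gamma$ be a nonempty lower set on which $|\nu|\le D$. Let $\bar\nu$ be its centroid and let $\eta\in(0,\frac1{4d}]^d$. Put
$$\ell_\nu(y)=1-\frac1D\sum_{i=1}^d\eta_i(\nu_i-\bar\nu_i)y_i,\qquad\nu\in\Gamma.\tag{5}$$
Then $[1-\ell_\nu]_2\le\frac12$ and $[1/\ell_\nu]_2\le2$. For a real polynomial $f$ with exponents in $\Gamma$, let $B,G,\delta$ be positive numbers such that
$$[f]_{1/\eta}\le B,\qquad [f]_2\le G,\qquad \sum_{\xi\in\mathbb N_0^d:\ \alpha+\xi\notin\Gamma}(2d\eta)^\xi\le\delta\quad\text{whenever }f_\alpha\ne0.\tag{6}$$

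**Proposition 1.** *Under (5) and (6), there are real numbers $a_\nu$ with*
$$\sum_{\nu\in\Gamma}|a_\nu|\le e^{4dD}B,\qquad\Big[\sum_{\nu\in\Gamma}\frac{a_\nu}{\ell_\nu}-f\Big]_2\le e^{5dD}G\delta .$$

The proof is in Appendix A. For lower bounds we use the following result and a consequence of it.

**Lemma 2** (Warren, 1968). *Let $m\ge D\ge1$. Any $m$ real polynomials of degree at most $q$ in $D$ variables realize at most $(4eqm/D)^D$ sign vectors in $\{-1,1\}^m$.*

**Lemma 3.** *There is $\theta_0>0$ with the following property. Let $g=\lfloor\theta_0J\rfloor$ and let $Y$ be the equispaced grid of $g^d$ points spanning $\frac12I$. Consider $e^{o(J^{d+1})}$ polynomial maps into $\mathbb R^Y$, each of degree $J^{O(1)}$ in at most $g^d/2$ variables. For large $M$, the restriction to $Y$ of some $u\in\mathcal U$ is farther than $4\varepsilon$ from all their ranges in the maximum norm.*

**Proof.** If $\theta_0$ is small, (4) shows that every function $Y\to[0,\varepsilon^{1/2}]$ has an interpolant with exponents in $\Lambda(J/4)$ and norm at most $e^{-J/3}$. By (3), this interpolant lies in $\mathcal U$.

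Put $R=\lfloor\varepsilon^{-1/2}/10\rfloor$ and consider the $R^{g^d}$ functions $Y\to10\varepsilon\{1,\dots,R\}$. Suppose one of them is within $4\varepsilon$ of a value of a map $\Phi$. Then it is determined by the strict signs of the polynomials $\Phi_y-10\varepsilon(r+\frac12)$, where $y\in Y$ and $1\le r\le R$. By Lemma 2, each map accounts for at most $(J^{O(1)}R)^{g^d/2}$ of these functions. Since $g^d\log R\asymp J^{d+1}$, some function is missed. ∎

## 3. Construction and Analysis of networks with few blocks

Moving the bias of a factor $\ell_\nu$ changes the logarithm of the block, to first order, by a multiple of $1/\ell_\nu$. Proposition 1 combines such changes into a prescribed polynomial. Repeating each factor $L$ times lets us remove the terms of orders $2,\dots,L$, which is needed for the sharp constant in Theorem 5.

**Lemma 4.** *For each integer $L\ge1$ there is $C=C(d,L)$ with the following property. Assume (5) and (6), let $0<\tau\le e^{-CD}$, and put $Q=\prod_{\nu\in\Gamma}\ell_\nu^L$. There are blocks $P^+$ and $P^-$, with $L\,\#\Gamma$ factors each, such that*
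$$0<P^\pm\le e^{CD}B\tau^{-1}Q\ \text{ on }I,\qquad \Big[\frac{P^+-P^-}{Q}-f\Big]_2\le e^{CD}(G\delta+G\tau+B\tau^L).$$
*When the other data are fixed, only the biases of $P^+$ depend on $f$.*

**Proof.** At the point $s_l=l/(2L)$, $1\le l\le L$, the first $L$ power sums have a nonsingular Jacobian of Vandermonde type. Hence there are $t_*>0$ and real functions $s_l:[-t_*,t_*]\to[-1,1]$ with
$$\sum_l s_l(t)=\sum_l s_l(0)+t,\qquad \sum_l s_l(t)^k=\sum_l s_l(0)^k\quad(2\le k\le L).$$
Take $a_\nu$ from Proposition 1. Set $A=e^{4dD}B/(t_*\tau)$ and $t_\nu=a_\nu/(A\tau)$, so that $|t_\nu|\le t_*$. Define
$$P^+=A\prod_{\nu\in\Gamma}\prod_{l=1}^L\big(\ell_\nu+\tau s_l(t_\nu)\big),\qquad P^-=A\prod_{\nu\in\Gamma}\prod_{l=1}^L\big(\ell_\nu+\tau s_l(0)\big).$$

Write $P^\pm=AQe^{\phi^\pm}$ and expand each $\log(1+\tau s_l/\ell_\nu)$. Since $\#\Gamma\le e^{dD}$, for large $C$ we have $[\phi^\pm]_2\le4L\tau\,\#\Gamma\le\frac12$. This gives the pointwise bounds. The choice of the $s_l$ gives
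$$A(\phi^+-\phi^-)=\sum_\nu\frac{a_\nu}{\ell_\nu}+E,\qquad [E]_2\le4AL\,\#\Gamma\,(2\tau)^{L+1}.$$
Also
$$e^{\phi^+}-e^{\phi^-}=(\phi^+-\phi^-)\int_0^1e^{t\phi^++(1-t)\phi^-}dt=(\phi^+-\phi^-)(1+E'),$$
where $[E']_2\le8L\tau\,\#\Gamma\le1$. Therefore
$$\frac{P^+-P^-}Q-f=\Big(\sum_\nu\frac{a_\nu}{\ell_\nu}-f+E\Big)(1+E')+fE',$$
and the estimate follows. ∎

### 3.1 Networks with two blocks

**Theorem 5.** *Let Assumption 1 hold and let $0<\gamma<\frac{d-1}2$. For all large $M$ the following are true.*

*(a) Every $u\in\mathcal U$ has a two-block network $F$ with $\|u-F\|\le\varepsilon$, $N\le C(d,\gamma)M$ and*
$$\log\kappa\le\Big(\frac{d-1}2+\gamma\Big)n\log n.$$
*The blocks have no zeros in $I$, and only the biases of one block depend on $u$.*

*(b) For some $u\in\mathcal U$, every two-block network with $\|u-F\|\le\varepsilon$, whatever its factors and their number, has*
$$\log\kappa\ge\Big(\frac{d-1}2-\gamma\Big)n\log n.$$

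**Proof of (a).** Fix a small $\theta>0$ and let $p$ be the Legendre truncation of $u$ to $\Lambda((1+\theta)J)$. By (1) and (2), $\|u-p\|\le\varepsilon/2$ and $[p]_2\le e^{O(n)}$. Take
$$\Gamma=\Lambda((1+2\theta)J),\quad D=(1+2\theta)n,\quad L=\lceil1/\theta\rceil,\quad s=\tfrac{d-1}2+\theta,\quad\eta_i=n^{-s}.$$
By continuity and homogeneity of $\beta$, there is $\theta'>0$ such that $\alpha+\xi\in\Gamma$ whenever $\alpha\in\Lambda((1+\theta)J)$ and $|\xi|\le2\theta'n$.

The weights in (5) sum to zero, so $\log Q$ has no linear term. With $\rho=n^\theta$ we get
$$[\log Q]_\rho\le L\,\#\Gamma\,(d\rho n^{-s})^2=O(n).$$
Thus $[Q^{\pm1}]_\rho\le e^{O(n)}$. The Taylor polynomial $V$ of $1/Q$ of total degree $\lfloor\theta'n\rfloor$ satisfies
$$[V-1/Q]_2\le e^{O(n)}(2/\rho)^{\theta'n}=e^{-\Omega(n\log n)}.$$

For $f=pV$, condition (6) holds with $G=e^{O(n)}$, $B=Gn^{sD}$ and
$$\delta=\sum_{|\xi|>\theta'n}(2dn^{-s})^{|\xi|}=e^{-\Omega(n\log n)},$$
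all chosen independently of $u$. Apply Lemma 4 with $\tau=n^{-(s+1)D/L}$, so that $B\tau^L=Gn^{-D}$. Then
$$P^+-P^--p=Q\Big(\frac{P^+-P^-}Q-f\Big)+Qp\Big(V-\frac1Q\Big)$$
has norm at most $e^{-\Omega(n\log n)}\le\varepsilon/2$. Moreover $N=2L\,\#\Gamma\sim2L(1+2\theta)^dM$, and
$$\log\kappa\le\Big(s+\frac{s+1}L\Big)(1+2\theta)\,n\log n+O(n).$$
It remains to choose $\theta$ small in terms of $d$ and $\gamma$. ∎

**Proof of (b).** Put $H=(\frac{d-1}2-\gamma)n\log n$. Suppose that every $u\in\mathcal U$ has a network $P_1+P_2$ with error at most $\varepsilon$ and $\kappa\le e^H$. Let $s=\frac{d-1-\gamma}2$, and fix $\zeta\in(0,\frac14)$ with $H\le(1-3\zeta)sn\log n$. Then fix $\theta>0$, small in terms of $\zeta$, $d$ and $\beta$. In particular we require $5\theta n\le\zeta^2J/8$. Write $I_t=(1-t)I$.

*Step 1: test functions.* Let $u_0=c_0(1+\frac1{2d}\sum_iy_i^2)$, with $c_0>0$ so small that $2u_0\in\mathcal U$. Direct differentiation shows that $\log u_0$ is strictly convex on $I$.

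Let $x^*$ maximize $|x|$ on $\mathcal P$. Put $\nu^*=\lfloor(1-\zeta)Jx^*\rfloor$ and $n^*=|\nu^*|=(1-\zeta)n+O(1)$. For $1\le k\le n^*$, choose $\nu(k)\le\nu^*$ with $|\nu(k)|=k$. Let $Z$ be the equispaced grid spanning $[0,\theta]^{d-1}$ with $\lfloor\theta^2n\rfloor$ points per direction, and let $L_z$ be its fundamental Lagrange polynomials. With $R=\lfloor e^{\zeta J/4}\rfloor$, consider the $R^{n^*\#Z}$ polynomials
$$p(y)=\varepsilon e^{4\theta n}\sum_{k=1}^{n^*}\sum_{z\in Z}a_{k,z}\,T_{\nu(k)}(y)\,L_z(y_2-y_1,\dots,y_d-y_1),\qquad a_{k,z}\in\{1,\dots,R\}.$$
Their exponents are at most $\nu^*+d\theta^2n(1,\dots,1)$, and so lie in $\Lambda((1-\frac34\zeta)J)$. By (4),
$$\|p\|\le\varepsilon Re^{5\theta n}\le e^{-(1-\zeta/2)J}.\tag{7}$$
By (3), every $u=u_0+p$ belongs to $\mathcal U$. Fix one network for each of these functions.

Let $S\subset I_\theta$ be the union of the segments
$$\{(t,t+z_2,\dots,t+z_d):|t|\le1-2\theta\},\qquad z=(z_2,\dots,z_d)\in Z.$$
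Suppose two arrays differ at some $z$, and let $k$ be the largest index at which they differ there. On the corresponding segment, the difference of the polynomials has degree $k$ in $t$ and leading coefficient of modulus at least $\varepsilon e^{4\theta n}2^{k-d}$. By the extremal property of Chebyshev polynomials, distinct test functions satisfy
$$\max_S|u-u'|\ge2^{1-d}\varepsilon e^{4\theta n}(1-2\theta)^n\ge2^{1-d}\varepsilon e^{\theta n}.\tag{8}$$

*Step 2: both blocks stay away from zero.* The modulus of a block is log-concave on any convex set where it has no zeros. By compactness and strict convexity of $\log u_0$, there is therefore $\delta_0>0$ such that no block is within $3\delta_0$ of $u_0$ on a segment of length $\theta/4$ in $I$. For large $M$, our networks are within $2\delta_0$ of $u_0$. Hence each of their two blocks $P$ has $|P|\ge\delta_0$ somewhere on every such segment.

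Since $d\ge2$, any hyperplane meeting $I_{\theta/2}$ contains such a segment. So $P$ has no zeros in $I_{\theta/2}$, and the compact set $\{y\in I_{\theta/2}:|P(y)|\ge\delta_0\}$ is convex. If it missed a point of $I_\theta$, it would miss a hyperplane through that point, and hence a segment of length $\theta/4$ in $I_{\theta/2}$. Therefore
$$\delta_0\le|P|\le e^H\quad\text{on }I_\theta.\tag{9}$$

*Step 3: most weights are small.* Write $P=P(0)\prod_j(1-w_j\cdot y)$. By Step 2, $|w_j|\le(1-\theta/2)^{-1}$, so $|w_j\cdot y|\le1-\theta/2$ on $I_\theta$. On this set,
$$\delta_0^2e^{-2H}\le\frac{P(y)P(-y)}{P(0)^2}\le\exp\Big(-\sum_j(w_j\cdot y)^2\Big).$$
Taking $y$ to be half of each coordinate vector gives $\sum_j|w_j|^2=O(H)$.

Call a factor *large* if $|w_j|>n^{-s}$. There are $O(Hn^{2s})$ large factors. Write $\log|P|=\lambda_P+f_P$, where $\lambda_P$ is the sum of their logarithms. For $k\ge1$, the Taylor polynomial $f_P^{(k)}$ of total degree $k$ approximates $f_P$ to within $O(Hn^{-s(k-1)})$. Put
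$$m=\Big\lceil\frac{H+3J}{s\log n}\Big\rceil+1,\qquad m'=\Big\lceil\frac{3J}{s\log n}\Big\rceil+1.$$
The error is at most $e^{-H}\varepsilon^2$ for $k=m$, and at most $\varepsilon^2$ for $k=m'$. Note that $m\le(1-3\zeta+o(1))n$.

*Step 4: classes of networks.* Partition the networks so that, within each class and on $I_\theta$:

- the signs of $P_1$ and $P_2$ are fixed;
- each of $\lambda_{P_1}$ and $\lambda_{P_2}$ is determined to within $e^{-H}\varepsilon^2$;
- the polynomial $f_{P_2}^{(m')}$ is determined to within $\varepsilon^2$.

Rounding the large weights achieves the second condition with $\exp(O(H^2n^{2s}))$ classes. The polynomials in the third condition are bounded by $n^{O(1)}$ and lie in a space of dimension $O((n/\log n)^d)$, so they require $\exp(O(n^{d+1}/\log^dn))$ classes. Since $2s<d-1$, there are $e^{o(n^{d+1})}$ classes in all.

Let $(P_1,P_2)$ and $(P_1',P_2')$ belong to one class, with targets $u$ and $u'$. On $I_\theta$ we have $P_2/P_2'=1+O(\varepsilon^2)$ and
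$$\phi:=\log\frac{P_1'P_2}{P_1P_2'}=q+O(e^{-H}\varepsilon^2)$$
for some polynomial $q$ of total degree at most $m$. Furthermore,
$$P_1(e^\phi-1)=(P_1'+P_2')\frac{P_2}{P_2'}-(P_1+P_2)=u'-u+O(\varepsilon).$$
By (7), the right side is $O(\varepsilon^{1/2})$. By (9), $e^\phi-1=O(\varepsilon^{1/2})$ and $P_1(e^\phi-1)^2=O(\varepsilon)$. So we may replace $e^\phi-1$ by $\phi$, and obtain
$$u'-u=P_1q+O(\varepsilon)\quad\text{on }I_\theta.$$

*Step 5: counting.* Fix $u$ and let $u'$ range over its class. The restrictions to $S$ of the functions $P_1q$ lie in a linear space of dimension at most $(m+1)\#Z$. By (7) and (8), they are $\varepsilon$-separated and bounded by $3\varepsilon Re^{5\theta n}$. Comparing volumes shows that the class has at most $(7Re^{5\theta n})^{(m+1)\#Z}$ members. Thus
$$n^*\,\#Z\log R\le(m+1)\,\#Z\,(\log R+5\theta n+2)+o(n^{d+1}).$$
Here $\#Z\log R\asymp n^d$ and $5\theta n+2\le\zeta\log R$. It follows that $m\ge(1-2\zeta)n$ for large $M$, which contradicts Step 3. ∎

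### 3.2 Networks with several blocks

Two blocks cancel heavily because concavity forces most of their weights to be small. With four blocks, the weights can be of constant size in one direction. The resulting concavity is then offset by a univariate polynomial.

**Lemma 6.** *There is $C_0=C_0(d)\ge1$ with the following property. Let $m\ge3$ and $k$ be integers with $m/\log m\le k\le m$. Let $p$ have degree at most $m$ in $y_1$ and at most $k$ in each other variable. Then there is an aligned four-block network $F$ with*
$$[F-p]_2\le e^{-m}\langle p\rangle_0,\qquad N\le C_0mk^{d-1},\qquad\kappa\le m^{C_0k}\langle p\rangle_0.$$

**Proof.** Assume $\langle p\rangle_0=1$, so that $[p]_2\le5^{dm}$. We use $m^k\ge e^m$ throughout. For a large constant $\chi=\chi(d)$, take $L=1$, $D=3dm$ and
$$\Gamma=\{0,\dots,3m\}\times\{0,\dots,3k\}^{d-1},\qquad\eta=(e^{-\chi},m^{-\chi},\dots,m^{-\chi}).$$

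Write $Q=Q_0Q_1$ with $Q_0(y_1)=Q(y_1,0,\dots,0)$, and let $\rho_i=\eta_i^{-1/2}$. Each ratio $\ell_\nu(y)/\ell_\nu(y_1,0,\dots,0)$ is within $2dm^{-\chi/2}$ of $1$ in $[\cdot]_\rho$. Hence $[\log Q_1]_\rho\le1$ for large $\chi$. Let $V$ be the truncation of $1/Q_1$ to degree $m$ in $y_1$ and $k$ in each other variable. Then
$$[V]_2\le e,\qquad [V-1/Q_1]_2\le2^me^{1-\chi m/2}.$$

For $f=pV$, condition (6) holds with
$$G=5^{dm}e,\qquad B=Gm^{2d\chi k},\qquad\delta=d\,2^d(2d)^me^{-\chi m}.$$
Apply Lemma 4 with $\tau=e^{-\chi m}/B$. For a constant $C$ independent of $\chi$,
$$\Big[\frac{P^+-P^-}{Q_0}-p\Big]_2\le e^{Cm-\chi m/2}.$$
Fix $\chi$ so that this is at most $e^{-m}/2$. We also have $0<P^\pm\le m^{O(k)}Q_0$ on $I$.

It remains to divide by $Q_0$. Since $[Q_0^{\pm1}]_4\le2^{\#\Gamma}$, the Taylor polynomial $W$ of $1/Q_0$ of degree $q$ satisfies $[Q_0W-1]_2\le4^{\#\Gamma}2^{-q}$. Choose $q=O(\#\Gamma)$ so that this is at most $\frac14e^{-m}5^{-dm}$. Then $F=W(P^+-P^-)$ has the required accuracy, and $0<Q_0W\le2$ on $[-1,1]$.

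Apply the alternation theorem to the approximation of $t^{q+1}/W$ from the Haar system $\{t^j/W\}_{j\le q}$. After scaling, it gives a polynomial $S$ of degree $q+1$ with $|S|\le2W$ on $[-1,1]$ and $S=\pm2W$ alternately at $q+2$ points. Both $S$ and $S+W$ therefore have $q+1$ real roots. Expanding
$$F=\big((S+W)-S\big)(P^+-P^-)$$
gives four aligned blocks. Each has $q+1+\#\Gamma$ factors and norm at most $m^{O(k)}$. ∎

**Theorem 7.** *Under Assumption 1 there are $c,C,H_0>0$ with the following property. Let $M$ be large, let $H_0\le H\le J\log J$, and put*
$$K_*=\Big(\frac{J\log J}{J+H}\Big)^{d-1}.$$

*(a) Every $u\in\mathcal U$ has an aligned network with*
$$\|u-F\|\le\varepsilon,\qquad\kappa\le e^H,\qquad N\le CM,\qquad K\le CK_*\log(2+J/H).$$

*(b) For some $u\in\mathcal U$, every aligned network with $\|u-F\|\le\varepsilon$ and $\kappa\le e^H$ has $K\ge cK_*$.*

*(c) For some $u\in\mathcal U$, every network with $\|u-F\|\le\varepsilon$ has $N\ge cM$.*

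The choices $H=H_0$ and $H=\gamma J$ give the two middle rows of the table.

**Proof of (a).** We correct residuals repeatedly. A smaller residual allows more relative cancellation, so the corrections can use rapidly growing degrees. Fix $\sigma\in(0,\log2]$ with $U=\sum_\nu e^{-b(\nu)+\sigma|\nu|}<\infty$. By (2), $\langle u\rangle_\sigma\le U$. Put
$$a=\frac1{4(C_0+1)},\qquad h=\Big\lceil\frac{2/a+2}\sigma\Big\rceil.$$

*One correction.* Let $\langle v\rangle_\sigma\le U$, let $m,k$ be as in Lemma 6, and let $v^\circ$ be the Chebyshev truncation of $v$ to total degree $hm$. For $q\ge1$ and $0\le r\le m$,
$$T_{qm+r}=2T_{qm}T_r-T_{(q-1)m+(m-r)}.$$
Hence $T_l$ is a combination of $\lfloor l/m\rfloor+1$ products $T_{jm}T_r$ with $jm\le l$ and $r\le m$, whose coefficients have modulus at most $2$. Use this in $y_1$, and use it with $k$ in place of $m$ in the other variables. We obtain $v^\circ=\sum_\mu T_\mu p_\mu$, with each $p_\mu$ as in Lemma 6 and $|\mu|\le hm$. There are at most $X=(h+1)(hm/k+1)^{d-1}$ terms, and
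$$\sum_\mu e^{\sigma'|\mu|}\langle p_\mu\rangle_0\le2^dX\langle v^\circ\rangle_{\sigma'}\qquad\text{for }\sigma'\in\{0,\sigma\}.$$

Replace each $p_\mu$ by its network from Lemma 6. Since $T_\mu$ splits into real coordinate factors, the result is an aligned network $F$ with $O((m/k)^{d-1})$ blocks and $O(m^d)$ factors. For $m$ at least some constant $m_0$, we have $2^dX\le\frac12e^{m/2}$. Then (2) gives $\langle v^\circ-F\rangle_{\sigma'}\le\frac12e^{-m/2}\langle v^\circ\rangle_{\sigma'}$. Consequently
$$\langle v-F\rangle_\sigma\le U,\qquad\langle v-F\rangle_0\le\tfrac12e^{-m/2}\langle v\rangle_0+Ue^{-\sigma hm},\qquad\kappa(F)\le m^{(C_0+1)k}\langle v\rangle_0.\tag{10}$$

*Iteration.* Start with $v_0=u$ and $t_0=0$. While $t_j<2J$, construct a correction $F_j$ for $v_j$ with
$$m=m(j)=\min\{\lfloor a(H+t_j)\rfloor,\lceil4J\rceil\},\qquad k=k(j)=\min\Big\{m,\Big\lceil\frac{a(H+t_j)}{\log m}\Big\rceil\Big\}.$$
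Set $v_{j+1}=v_j-F_j$ and $t_{j+1}=t_j+m/2$. For large $H_0$ and $M$, we always have $m\ge m_0$.

Since $t_j\le2m/a$, we have $\sigma hm\ge t_{j+1}+1$. So (10) gives $\langle v_j\rangle_0\le Ue^{-t_j}$ by induction. The final error is at most $Ue^{-2J}\le\varepsilon$. Since $k\log m\le2a(H+t_j)$,
$$\sum_j\kappa(F_j)\le U\sum_je^{(H-t_j)/2}\le3Ue^{H/2}\le e^H.$$

In every step but the last, $H+t_j$ grows by a factor of at least $1+a/4$. Thus there are $O(\log(2+J/H))$ steps, and $\sum_jm(j)^d=O(J^d)=O(M)$. Finally,
$$\frac{m(j)}{k(j)}\le\max\Big\{1,\ \log(5J)\min\Big(1,\frac{5J}{aH}\Big)\Big\}=O\Big(\frac{J\log J}{J+H}\Big),$$
so each step uses $O(K_*)$ blocks. ∎

**Proof of (b).** Consider aligned networks with $\kappa\le e^H$ and at most $K\le K_*\le(\log J)^{d-1}$ blocks. We describe their values on the grid $Y$ of Lemma 3 with few parameters.

Put $\lambda=(\log J)^{-d}$, and for each block let $Y_P=\{y\in Y:|P(y)|>\lambda\varepsilon\}$. Record each $Y_P$ and the signs of $P$ on it. There are at most $3^{Kg^d}=e^{o(J^{d+1})}$ records. Replacing each $P$ by zero outside $Y_P$ changes the network by at most $\varepsilon$. If $\#Y_P\le\lambda g^d$, we treat the remaining values of $P$ as free parameters. This takes at most $K\lambda g^d=o(g^d)$ parameters in all.

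Suppose now that $\#Y_P>\lambda g^d$. Since the network is aligned,
$$P(y)=\prod_{i=1}^df_i(y_i)\prod_j(1-w_j\cdot y),\qquad|w_j|\le1.$$
Fix $i\ne i'$. In some slice of $Y$ parallel to the $(i,i')$-plane, $Y_P$ has density at least $\lambda$. Choose three rows and three columns of this slice independently and uniformly. By two applications of Jensen's inequality, all nine intersections lie in $Y_P$ with probability at least $\lambda^9$. The probability that two of the rows or two of the columns are within $\lambda^9/24$ of each other is at most $\lambda^9/2+6/g<\lambda^9$. So $Y_P$ contains a $3\times3$ array with spacing at least $\lambda^9/24$.

On this array, apply the second divided difference in both variables to $\log|P|$. The result has modulus $O(\lambda^{-36}(H+J))\le J^{1+o(1)}$. The functions $f_i$ contribute nothing, so the result is also an average over points of $\frac12I$ of
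$$-\frac32\sum_j\frac{w_{ji}^2w_{ji'}^2}{(1-w_j\cdot y)^4}.$$
All the terms have the same sign, and therefore $\sum_jw_{ji}^2w_{ji'}^2\le J^{1+o(1)}$. Let $w_j'$ be $w_j$ with a coordinate of largest modulus replaced by zero. Summing over $i$ and $i'$ gives
$$\sum_j|w_j'|^4\le J^{1+o(1)}.\tag{11}$$

At most $J^{3/2+o(1)}$ factors have $|w_j'|>J^{-1/8}$. We keep these and treat their weights as parameters. Over all blocks, this again takes $o(g^d)$ parameters. For any other factor, with largest coordinate $i$, write
$$\log(1-w\cdot y)=\log(1-w_iy_i)-\sum_{l\ge1}\frac1l\Big(\frac{w'\cdot y}{1-w_iy_i}\Big)^l.$$
The ratio has modulus at most $|w'|$ on $\frac12I$. Truncate the series after $k=\lceil8(H+3J)/\log J\rceil+3$ terms. By (11), the total error is at most $e^{-H}\varepsilon^2$. Hence, on $Y_P$,
$$P=\pm e^{\phi}\prod_{\text{kept}}(1-w_j\cdot y)+O(\varepsilon^2),\qquad\phi(y)=\sum_{i=1}^d\ \sum_{|\alpha|\le k,\ \alpha_i=0}\phi_{i,\alpha}(y_i)\,y^\alpha,$$
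where the signs are the recorded ones and the terms $\log|f_i|$ are included in $\phi$. These functions $\phi$ lie in a fixed subspace of $\mathbb R^Y$ of dimension at most $dg(k+1)^{d-1}$.

The kept factors take values in $[\frac12,\frac32]$. So on $Y_P$ we have $|\phi|\le J^2$, and their product is at most $e^{J^2}$. Replacing the exponential by its Taylor polynomial of degree $\lceil J^3\rceil$ therefore costs a further $O(\varepsilon^2)$.

For each record we now have a polynomial map of degree $J^{O(1)}$ in
$$Kdg(k+1)^{d-1}+o(g^d)\le\big(CK/K_*+o(1)\big)g^d$$
variables. Every network under consideration is within $2\varepsilon$ of the range of one of these maps. If $K<cK_*$ with $c$ small, Lemma 3 provides the required $u$. ∎

**Proof of (c).** Merge the constant blocks, and absorb the other output weights into factors. Networks with at most $N$ factors then have at most $2^N$ shapes. Each shape is a polynomial map of degree at most $N+1$ in at most $(d+1)N+1$ variables. Lemma 3 applies when $N<cM$ with $c$ small. ∎

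**Remark.** Oblique factors are essential to these constructions. If every factor has the form $y_i-r$, each block is a rank-one tensor on $Y$ and is described by $dg$ numbers. Lemma 3 then forces $K\ge cM^{1-1/d}$ for some $u\in\mathcal U$, whatever the roots and the cancellation.

## 4. Conclusions

Quasi-optimal accuracy does not require one product block per polynomial. Polylogarithmically many blocks achieve it with bounded cancellation and a first layer of optimal order. For two blocks, the cancellation is determined to leading order in the exponent. It depends on the largest total degree in the quasi-optimal set, whereas the number of factors depends on the cardinality of that set.

Two points are not settled here. First, the bounds in Theorem 7 match when $H$ is at least a fixed multiple of $J$, but differ by a factor $\log M$ when $\kappa$ is bounded. Second, for three or more blocks, our lower bound on $K$ assumes alignment. We do not know whether oblique zero hyperplanes crossing the domain can reduce the number of blocks further.

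## Appendix A. Proof of Proposition 1

Let $z_\nu=(\nu-\bar\nu)/D\in I$. The Newton interpolant of a function $\varphi$ on these nodes is
$$\sum_{\nu\in\Gamma}(\Delta_\nu\varphi)\,\omega_\nu(z),\qquad\omega_\nu(z)=\prod_{i=1}^d\prod_{0\le j<\nu_i}\Big(z_i-\frac{j-\bar\nu_i}D\Big),$$
where $\Delta_\nu$ is the tensor product divided difference on $\{z_{\nu'}:\nu'\le\nu\}$. For $\alpha\in\Gamma$, let $\lambda_\alpha(\varphi)$ be the coefficient of $z^\alpha$ in this interpolant.

The weights of $\Delta_\nu$ have absolute sum $(2D)^{|\nu|}/\nu!$, and $[\omega_\nu]_1\le2^{|\nu|}$. So $\lambda_\alpha$ is a combination of point evaluations whose weights have absolute sum at most
$$\sum_\nu\frac{(4D)^{|\nu|}}{\nu!}\le e^{4dD}.$$
Since $\Gamma$ is lower, the interpolant reproduces $z^\mu$ for $\mu\in\Gamma$. For such $\mu$, therefore, $\lambda_\alpha(z^\mu)$ is $1$ if $\mu=\alpha$ and $0$ otherwise. For arbitrary $\mu$, only terms with $\alpha\le\nu\le\mu$ contribute, so $\lambda_\alpha(z^\mu)=0$ unless $\mu\ge\alpha$.

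With $m_\mu=|\mu|!/\mu!\in[1,d^{|\mu|}]$, we have
$$\frac1{\ell_\nu(y)}=\sum_\mu m_\mu\,\eta^\mu z_\nu^\mu\, y^\mu.$$
Let $a_\nu$ be the weights of the functional $\sum_\alpha f_\alpha m_\alpha^{-1}\eta^{-\alpha}\lambda_\alpha$. Then $\sum|a_\nu|\le e^{4dD}B$, and $\sum a_\nu/\ell_\nu$ has the same coefficients as $f$ on $\Gamma$. The remaining terms have $[\cdot]_2$ norm at most
$$e^{4dD}\sum_\alpha|f_\alpha|\,(2d)^{|\alpha|}\sum_{\xi:\ \alpha+\xi\notin\Gamma}(2d\eta)^\xi\le e^{4dD}d^DG\delta\le e^{5dD}G\delta.\qquad∎$$
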